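# Short Proofs of the Optimality Gap Bound and the Controlled Descent Rule for Over-the-Air Assisted Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give short proofs of the two main results of Adhikary and Mehta on over-the-air computation-assisted federated learning. The first is a recursive bound on the optimality gap. It assumes a smooth loss that satisfies the Polyak-Lojasiewicz inequality, independent unbiased local gradients of bounded variance, aggregation weights that do not depend on the current batches, and an effective learning rate of at most $2/L$, where $L$ is the smoothness constant. We obtain it, with the original constants, from one application of Pythagoras' theorem. The second is a closed-form rule for the transmit powers and receiver amplification, intended for small receiver noise. For non-zero channel gains, gradients, and variances, one application of the Cauchy–Schwarz inequality solves the underlying per-iteration problem exactly, with no case analysis. The rule follows as the small-noise limit of this solution, together with an explicit error bound.**

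## I. Introduction

In federated learning, several devices train one model while keeping their data local. In its over-the-air computation-assisted form (AEFL), the devices send their gradients simultaneously, and the parameter server observes a faded and noisy sum. The transmit powers and the receiver amplification therefore govern both the speed and the accuracy of learning.

Adhikary and Mehta [1] quantify this with a recursive bound on the optimality gap [1, Result 1], which is their main theorem. Minimizing the additive term of the bound leads to their energy-efficient controlled descent algorithm (EECDA) [1, Result 3]. Their journal paper [2] develops the approach further. Only its abstract was available for this work, so we make no comparison with its proofs.

The shortest earlier route to the bound that we know is the standard analysis of stochastic gradient descent (SGD) [3]. Versions under the Polyak-Lojasiewicz inequality appear in [4], [5, App. C], and [6, Thm. 4.3.8]. In [7, eq. (2.3)], the smoothness inequality is written as a completed square to study inexact gradient steps of size $1/L$. We borrow this idea. In [8], [9], the powers that minimize the mean square error (MSE) of over-the-air computation are shown to have a threshold structure. Those proofs divide the range of the receiver scaling into $K+1$ intervals, where $K$ is the number of devices. The same threshold arises here, and we do not claim its formula as new.

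### A. Contributions

- We prove the bound of [1], under the assumptions of Section III, with a single moment computation. The SGD argument needs three: the mean of the received signal, the split of its second moment into a squared mean and a variance, and the sum of the variances over the devices and the noise. The saving over the proof in [1] is large. The saving over the SGD argument, which is already short, is modest.
- We solve the per-iteration problem of [1], for non-zero gains, gradients, and variances, with a chain of two inequalities. This replaces the two-stage optimization, the two auxiliary statements whose proofs are omitted, and the three regions in [1]. It also avoids the interval search of [8], [9].
- Under the same conditions, we deduce the optimality of EECDA in the small-noise limit and bound its loss at every noise level. Our proof of the recursive bound also covers EECDA itself, even though its amplification depends on the current batches.

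### B. Organization and Notations

The model is set up in Section II. The recursive bound is stated in Section III and the power control results in Section IV. Section V gives examples and Section VI concludes. The proofs are in the Appendix, and they rely on no result from the references.

*Notations:* Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. Sums over $k$ run over all the devices. The expectation over the batches and noise of iteration $n$, given the earlier iterations, is $\mathbb{E}_n[\cdot]$. The channel gains are held fixed in all expectations.

## II. System Model

We use the model of [1]. There are $K$ devices, which seek to minimize a differentiable global loss $F:\mathbb{R}^M\to\mathbb{R}$ with minimum value $F^*$. Starting from a fixed $\boldsymbol{w}(0)$, the server holds the parameter $\boldsymbol{w}(n)$ in iteration $n$. Let $\Delta(n)=F(\boldsymbol{w}(n))-F^*$. The optimality gap is $G(n)=\mathbb{E}[\Delta(n)]$.

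### A. Over-the-air Aggregation

Device $k$ computes a gradient $\boldsymbol{g}_k(n)$ on a batch of size $m_b$. It has a phase-compensated channel gain $h_k(n)\ge0$ and a transmit scaling coefficient $p_k(n)\ge0$. With the amplification factor $\gamma(n)>0$, the server obtains

$$\boldsymbol{r}(n)=\frac{1}{K\sqrt{\gamma(n)}}\Big(\sum_k h_k(n)\sqrt{p_k(n)}\,\boldsymbol{g}_k(n)+\boldsymbol{\rho}(n)\Big). \tag{1}$$

It then sets $\boldsymbol{w}(n+1)=\boldsymbol{w}(n)-\eta\boldsymbol{r}(n)$, where $\eta>0$. The noise $\boldsymbol{\rho}(n)\in\mathbb{R}^M$ is independent of the current batches and the earlier iterations. It has zero mean and $\mathbb{E}\|\boldsymbol{\rho}(n)\|^2\le M\sigma^2$. This includes the real part of the complex Gaussian noise in [1], which is the part that can enter a real parameter.

Define the *aggregation weights* and the *noise weight* by

$$u_k(n)=\frac{\eta h_k(n)\sqrt{p_k(n)}}{K\sqrt{\gamma(n)}},\qquad v(n)=\frac{\eta}{K\sqrt{\gamma(n)}}. \tag{2}$$

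The effective learning rate of [1] is $\eta_{\text{eff}}=\sum_k u_k(n)$, and the update reads

$$\boldsymbol{w}(n+1)=\boldsymbol{w}(n)-\sum_k u_k(n)\boldsymbol{g}_k(n)-v(n)\boldsymbol{\rho}(n). \tag{3}$$

## III. Convergence Analysis

The first three assumptions below are those of [1]. The fourth is weaker than what is used there, since [1] treats $p_k(n)$ and $\gamma(n)$ as constants when averaging.

1) *Lipschitz-smoothness:* For some $L>0$ and all $\boldsymbol{w},\boldsymbol{s}$,
$$F(\boldsymbol{w}+\boldsymbol{s})-F(\boldsymbol{w})\le\nabla F(\boldsymbol{w})^T\boldsymbol{s}+\frac{L}{2}\|\boldsymbol{s}\|^2. \tag{4}$$

2) *Polyak-Lojasiewicz Inequality:* For some $\delta\ge0$ and all $\boldsymbol{w}$,
$$\|\nabla F(\boldsymbol{w})\|^2\ge2\delta\,(F(\boldsymbol{w})-F^*). \tag{5}$$

3) *Finite Variance Batch Selection:* Given the earlier iterations, the errors $\boldsymbol{e}_k(n)=\boldsymbol{g}_k(n)-\nabla F(\boldsymbol{w}(n))$ are independent, with
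$$\mathbb{E}_n[\boldsymbol{e}_k(n)]=\boldsymbol{0},\qquad \mathbb{E}_n\|\boldsymbol{e}_k(n)\|^2\le\frac{\Psi}{m_b}. \tag{6}$$

4) *Predetermined Weights:* The weights $u_k(n)$ are determined by the channel gains and the earlier iterations. The weight $v(n)$ may, in addition, depend on the current batches, provided that $\mathbb{E}_n[v^2(n)]<\infty$.

**Result 1:** Under Assumptions 1–4, if $\eta_{\text{eff}}\le2/L$, then

$$\mathbb{E}_n[\Delta(n+1)]\le\alpha(n)\Delta(n)+\mathbb{E}_n[\beta(n)], \tag{7}$$

where

$$\alpha(n)=1-2\delta\eta_{\text{eff}}\Big(1-\frac{L\eta_{\text{eff}}}{2}\Big), \tag{8}$$

$$\begin{aligned}\beta(n)&=\frac{L}{2}\Big(\frac{\Psi}{m_b}\sum_k u_k^2(n)+M\sigma^2v^2(n)\Big)\\&=\frac{L\eta^2}{2K^2\gamma(n)}\Big(\frac{\Psi}{m_b}\sum_k h_k^2(n)p_k(n)+M\sigma^2\Big).\end{aligned} \tag{9}$$

In particular, for deterministic transmit coefficients and amplification factors,

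$$G(n+1)\le\alpha(n)G(n)+\beta(n). \tag{10}$$

If $\eta_{\text{eff}}>2/L$, both bounds hold with $(L\eta_{\text{eff}}-1)^2$ in place of $\alpha(n)$.

*Proof:* See Appendix A. ■

This relates to [1] as follows.

- Inequality (10) is [1, Result 1], with the same contraction factor $\alpha(n)$ and error floor $\beta(n)$.
- The condition $\eta_{\text{eff}}\le2/L$ is not in the statement in [1], but the proof there uses it, and the algorithm there operates in $(0,2/L)$. Section V shows that (8) is not a valid factor in general without it.
- The proof needs only that the gradient, the $K$ batch errors, and the noise are mutually orthogonal in mean square. Completing the square in (4) places all of them inside one norm, so no separate linear term has to be averaged.

## IV. Controlled Descent

We fix an iteration and drop the index $n$. Throughout this section, $\Psi$, $\sigma^2$, and all the $h_k$ are positive, and all the $\boldsymbol{g}_k$ are non-zero. Given a target rate $\eta_{\text{tgt}}>0$ and a peak power $P_{\max}>0$, the per-iteration problem [1, eq. (13)] is

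$$\mathcal{P}:\ \min_{p_k\ge0,\ \gamma>0}\ \beta\quad\text{s.t.}\quad\eta_{\text{eff}}=\eta_{\text{tgt}},\quad p_k\|\boldsymbol{g}_k\|^2\le MP_{\max},\ \forall k. \tag{11}$$

Let $\theta_k=h_k/\|\boldsymbol{g}_k\|$ be the metric of device $k$, let $\theta_{\min}=\min_k\theta_k$, and let $\varepsilon=m_b\sigma^2/(\Psi P_{\max})$. Define the threshold $\lambda$ by

$$\sum_k\theta_k(\lambda-\theta_k)^+=\varepsilon. \tag{12}$$

The left side is continuous, vanishes for $\lambda\le\theta_{\min}$, and then increases strictly to infinity. Hence, $\lambda$ exists, is unique, and exceeds $\theta_{\min}$. Let $q_k=\min\{\theta_k,\lambda\}$ and $\bar q=\frac1K\sum_kq_k$.

**Result 2:** The unique solution of $\mathcal{P}$ is

$$p_k^*=MP_{\max}\Big(\frac{q_k}{h_k}\Big)^2,\qquad\gamma^*=MP_{\max}\Big(\frac{\eta\bar q}{\eta_{\text{tgt}}}\Big)^2, \tag{13}$$

and its error floor is

$$\beta^*=\frac{L\Psi\eta_{\text{tgt}}^2}{2Km_b}\cdot\frac{\lambda}{\bar q}. \tag{14}$$

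*Proof:* See Appendix B. ■

The threshold is explicit. For $\lambda>\theta_{\min}$, the left side of (12) equals $\max_{1\le j\le K}\sum_{k\in\mathcal{S}_j}\theta_k(\lambda-\theta_k)$, where $\mathcal{S}_j$ consists of the $j$ devices with the smallest metrics. Therefore,

$$\lambda=\min_{1\le j\le K}\frac{\varepsilon+\sum_{k\in\mathcal{S}_j}\theta_k^2}{\sum_{k\in\mathcal{S}_j}\theta_k}.$$

Thus, $\lambda^2$ is the minimum-MSE threshold of [9, Thm. 1 and Lemma 3], with $\theta_k^2$ as the quality indicator and $\varepsilon$ as the noise variance.

Replacing every $q_k$ in (13) by $\theta_{\min}$ gives EECDA. The effect of this replacement is controlled by

$$\kappa=\frac{\varepsilon}{\theta_{\min}^2}=\frac{M\sigma^2}{\Psi/m_b}\cdot\frac{1}{MP_{\max}\theta_{\min}^2}.$$

**Result 3:** The EECDA rule

$$p_k^{\text{E}}=MP_{\max}\Big(\frac{\theta_{\min}}{h_k}\Big)^2,\qquad\gamma^{\text{E}}=MP_{\max}\Big(\frac{\eta\theta_{\min}}{\eta_{\text{tgt}}}\Big)^2 \tag{15}$$

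is feasible for $\mathcal{P}$ and has the error floor

$$\beta^{\text{E}}=\frac{L\eta_{\text{tgt}}^2}{2K}\Big(\frac{\Psi}{m_b}+\frac{\sigma^2}{K\theta_{\min}^2P_{\max}}\Big). \tag{16}$$

It satisfies, for every $k$,

$$1\le\frac{p_k^*}{p_k^{\text{E}}}\le(1+\kappa)^2,\qquad1\le\frac{\gamma^*}{\gamma^{\text{E}}}\le(1+\kappa)^2,\qquad1\le\frac{\beta^{\text{E}}}{\beta^*}\le1+\frac{\kappa}{K}. \tag{17}$$

It is exactly optimal if and only if all the metrics are equal.

*Proof:* See Appendix C. ■

We note three consequences.

- In [1, Result 3], (15) and (16) are stated to be optimal when $\Psi/m_b\gg M\sigma^2$. For fixed $M$, $P_{\max}$, and metrics, this regime is $\kappa\to0$, and every ratio in (17) then tends to one. The last assertion of Result 3 shows that the statement in [1] has to be read in this limiting sense.
- EECDA has $u_k=\eta_{\text{tgt}}/K$. Its $v^2$ is a constant multiple of $\max_k\|\boldsymbol{g}_k\|^2/h_k^2$, which has a finite mean by (6). Hence, Assumption 4 holds and (7) applies to EECDA for $\eta_{\text{tgt}}\le2/L$.
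- The aggregation weights of the exact solution (13) generally depend on the current batches. Result 2 therefore concerns $\mathcal{P}$ only, and we claim no convergence bound for (13).

## V. Examples

*The factor (8) can fail above $2/L$.* Let $F(\boldsymbol{w})=(Lw_1^2+\delta w_2^2)/2$ with $0<\delta<L$. Take exact gradients, no noise, and $\boldsymbol{w}(n)=(1,0)^T$. Then $\beta(n)=0$ and $\Delta(n+1)=(1-L\eta_{\text{eff}})^2\Delta(n)$. Moreover,

$$(1-L\eta_{\text{eff}})^2-\alpha(n)=\Big(1-\frac{\delta}{L}\Big)\big[(1-L\eta_{\text{eff}})^2-1\big],$$

which is positive for $\eta_{\text{eff}}>2/L$. In this range, (8) fails and the replacement factor in Result 1 is attained.

*The aggregation weights cannot depend arbitrarily on the batches.* Let $M=1$, $K=2$, $F(w)=w^2/2$, $L=\delta=1$, and $\sigma=0$. Let each error equal $-1,0,1$ with probabilities $1/4,1/2,1/4$, so that $\Psi/m_b=1/2$. Give weight one to a device with the larger $|e_k|$ and weight zero to the other. Then $\alpha(n)=0$ and $\beta(n)=1/4$, whereas $\mathbb{E}_n[\Delta(n+1)]=3/8$.

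*The loss of EECDA.* Let $K=2$, $\theta_1=1$, $\theta_2=2$, and $0<\kappa\le1$. Then $\lambda=1+\kappa$ and $\bar q=1+\kappa/2$, which gives

$$\frac{\beta^{\text{E}}}{\beta^*}=1+\frac{\kappa^2}{4(1+\kappa)}.$$

The excess error floor is $12.5\%$ at $\kappa=1$ and about $0.23\%$ at $\kappa=0.1$.

## VI. Conclusions

Under Assumptions 1–4 and for $\eta_{\text{eff}}\le2/L$, the recursive bound of [1] follows from smoothness, one orthogonality identity, and the Polyak-Lojasiewicz inequality, each used once. For non-zero gains, gradients, and variances, the per-iteration power control problem is solved by the peak power constraint followed by the Cauchy–Schwarz inequality. EECDA is the small-noise limit of this solution, and its error floor is within a factor $1+\kappa/K$ of the minimum.

## Appendix

### A. Proof of Result 1

Drop the index $n$ from $\boldsymbol{w}$, $u_k$, $v$, $\boldsymbol{e}_k$, and $\boldsymbol{\rho}$, and let $\boldsymbol{d}=\nabla F(\boldsymbol{w})$. Completing the square turns (4) into

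$$F(\boldsymbol{w}+\boldsymbol{s})-F(\boldsymbol{w})\le\frac{\|\boldsymbol{d}+L\boldsymbol{s}\|^2-\|\boldsymbol{d}\|^2}{2L}. \tag{18}$$

For the step $\boldsymbol{s}$ taken in (3),

$$\boldsymbol{d}+L\boldsymbol{s}=(1-L\eta_{\text{eff}})\boldsymbol{d}-\sum_kLu_k\boldsymbol{e}_k-Lv\boldsymbol{\rho}. \tag{19}$$

Under $\mathbb{E}_n$, each of these $K+2$ terms after the first has zero mean given the terms before it. They are therefore orthogonal, and their mean squares add by Pythagoras' theorem. With (6) and (9), this gives

$$\mathbb{E}_n[\Delta(n+1)]\le\Delta(n)+\big[(1-L\eta_{\text{eff}})^2-1\big]\frac{\|\boldsymbol{d}\|^2}{2L}+\mathbb{E}_n[\beta(n)]. \tag{20}$$

For $\eta_{\text{eff}}\le2/L$, the bracket is non-positive, so (5) lets us replace $\|\boldsymbol{d}\|^2$ by $2\delta\Delta(n)$. This is (7), and averaging over the earlier iterations gives (10).

For the extension to $\eta_{\text{eff}}>2/L$, the bracket is positive. We then use $\|\boldsymbol{d}\|^2\le2L\Delta(n)$, which follows from (18) with $\boldsymbol{s}=-\boldsymbol{d}/L$ and $F\ge F^*$. ■

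### B. Proof of Result 2

Let $t=v\sqrt{MP_{\max}}$. By (2), the choices $p_k\ge0$, $\gamma>0$ correspond one-to-one to the choices $u_k\ge0$, $t>0$ through

$$p_k=MP_{\max}\Big(\frac{u_k}{h_kt}\Big)^2,\qquad\gamma=MP_{\max}\Big(\frac{\eta}{Kt}\Big)^2. \tag{21}$$

The constraints of $\mathcal{P}$ become $\sum_ku_k=\eta_{\text{tgt}}$ and $u_k\le\theta_kt$. The objective becomes

$$\beta=\frac{L\Psi}{2m_b}J,\qquad J=\sum_ku_k^2+\varepsilon t^2. \tag{22}$$

Let $C=\sum_kq_k^2+\varepsilon$. Since $\lambda=q_k+(\lambda-\theta_k)^+$, every feasible point satisfies

$$\lambda\eta_{\text{tgt}}=\sum_kq_ku_k+\sum_k(\lambda-\theta_k)^+u_k\ \le\ \sum_kq_ku_k+\varepsilon t\ \le\ \sqrt{CJ}. \tag{23}$$

The first inequality uses $u_k\le\theta_kt$ and (12). The second is the Cauchy–Schwarz inequality for $(q_1,\ldots,q_K,\sqrt{\varepsilon})$ and $(u_1,\ldots,u_K,\sqrt{\varepsilon}\,t)$.

The second inequality is tight exactly when $u_k=q_kt$ for all $k$, and the sum constraint then forces $t=t^*=\eta_{\text{tgt}}/(K\bar q)$. This point is feasible because $q_k\le\theta_k$. It also makes the first inequality tight because $q_k=\theta_k$ whenever $\lambda>\theta_k$. It is therefore the unique minimizer of $J$, and (21) gives (13).

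At this point, (23) reads $\lambda\eta_{\text{tgt}}=Ct^*$. Hence, $J=C(t^*)^2=\lambda\eta_{\text{tgt}}t^*$, which gives (14). ■

### C. Proof of Result 3

By (21), the rule (15) is the point $u_k=\eta_{\text{tgt}}/K$, $t=\eta_{\text{tgt}}/(K\theta_{\min})$, which is feasible. It has $J=(\eta_{\text{tgt}}^2/K)(1+\kappa/K)$, so (22) gives (16).

Keeping only the term with the smallest metric in (12) gives $\theta_{\min}(\lambda-\theta_{\min})\le\varepsilon$. Hence,

$$\theta_{\min}\le q_k\le\lambda\le(1+\kappa)\theta_{\min},\quad\forall k. \tag{24}$$

The three ratios in (17) equal $(q_k/\theta_{\min})^2$, $(\bar q/\theta_{\min})^2$, and $(1+\kappa/K)\bar q/\lambda$. Their bounds follow from (24) and $\beta^*\le\beta^{\text{E}}$.

Finally, (13) and (15) coincide exactly when $q_k=\theta_{\min}$ for all $k$. Since $\lambda>\theta_{\min}$, this happens exactly when all the metrics are equal. ■
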